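\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Alternating Minimization Learns Overcomplete Dictionaries\\ from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard algorithm for sparse coding alternates between an $\ell_1$-penalized fit of the coefficients and a least squares fit of the dictionary. For overcomplete dictionaries its known guarantees are local: a different algorithm must first locate every atom. We prove a global guarantee. Let the $d\times r$ dictionary be incoherent, with $r$ polynomial in $d$, and let each sample combine $s\le d^{1/3-\gamma}$ atoms. We start alternating minimization from exactly $r$ random unit vectors and run it on minibatches to which Gaussian noise has been added. With high probability it finds all $r$ atoms in polynomially many iterations, and it then converges linearly to the true dictionary as the noise and the penalty are reduced. No column is ever restarted, replaced, merged or pruned. The proof shows that the noise brings unused columns into use one at a time, and that each of them settles on a new atom before the next one arrives.
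\end{abstract}

\section{Introduction}

In sparse coding we observe vectors
\[
y=A^*x,\qquad A^*=[a_1,\dots,a_r]\in\R^{d\times r},
\]
where the dictionary $A^*$ is unknown and the random vector $x\in\R^r$ has $s$ non-zero entries. The goal is to recover the atoms $a_i$. The case of most interest is the overcomplete one, $r>d$. It arises in models of vision~\cite{OF}, in signal processing~\cite{KSVD} and in the interpretation of neural networks~\cite{Bricken}.

In practice one collects the samples in a matrix $Y$ and minimizes
\begin{equation}\label{eq:obj}
\tfrac12\|Y-BZ\|_F^2+\lambda\|Z\|_1\qquad\text{subject to }\|b_j\|\le1\text{ for every column }b_j\text{ of }B,
\end{equation}
alternately in $Z$ and in $B$~\cite{Lee,Mairal}. Agarwal, Anandkumar, Jain and Netrapalli~\cite{AAJN} proved that an alternating scheme of this kind converges linearly to $A^*$ if $s=O(d^{1/6})$ and every atom is already known to within $O(1/s^2)$. They obtained such a starting point from a clustering algorithm. Later work enlarged the basin of attraction and kept the two stages.

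Practitioners usually omit the first stage and start from a random dictionary. There are two evident ways in which this can fail. Several columns may be drawn to the same atom. Indeed, if $r$ columns chose atoms independently, about $r/e$ atoms would be missed. A column may also be used by no sample, and then it never moves. Whether alternating minimization, or a variant of it, provably recovers an overcomplete dictionary without a good initialization has remained open; see the discussion in~\cite[Section~1]{RS}.

\subsection{Summary of Results}

We answer this question positively for minibatch alternating minimization on~\eqref{eq:obj}, provided that the samples carry Gaussian noise. If the data are noiseless, the algorithm adds the noise itself.

Fix $\gamma>0$. Suppose that $A^*$ is incoherent and has nearly minimal spectral norm, that $r\le d^{1/\gamma}$, and that $s\le d^{1/3-\gamma}$. Start from $r$ independent random unit vectors. Theorem~\ref{thm:main} states that, with batches of polynomial size and after a polynomial number $t_0$ of iterations,
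\[
\max_{i\in[r]}\|b_i(t_0+j)-a_i\|\le 2^{-j}d^{-1/2}
\]
with high probability, up to the order and signs of the columns. The noise level and the penalty are constant until time $t_0$ and are halved at each later step. The number of columns equals the number of atoms, and both steps of each iteration are exact minimizations of~\eqref{eq:obj}.

The noise removes both modes of failure. An unused column is occasionally activated by the noise in a single sample. The least squares step then moves the column to the residual of that sample, whose signal part consists of atoms that have not yet been found. Such events are rare enough that the column isolates one of these atoms before any other column is activated. Thus an algorithm that updates all columns together ends up learning the atoms one after another.

Compared with~\cite{AAJN}, we remove the initialization and raise the exponent of the sparsity from $1/6$ to $1/3$. On the other hand, we use fresh samples in each iteration, and the polynomial is large and has not been optimized. Our sparsity is also below what some algorithms designed for the purpose can handle.

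\subsection{Related Work}

\paragraph{Local analysis of alternating minimization:}
After~\cite{AAJN}, local convergence for overcomplete dictionaries was proved under weaker conditions by Arora et al.~\cite{AGMM}, by Chatterji and Bartlett~\cite{CB}, and by Ruetz and Schnass~\cite{RS}. The last paper allows nearly linear sparsity and distant starting points, but each initial column must already single out its own atom. Spurious fixed points of alternating schemes are studied in~\cite{PS}. Practical methods add rules that replace unused or duplicated columns~\cite{KSVD,PS,Bricken}.

\paragraph{Global guarantees for other algorithms:}
Clustering and spectral methods recover incoherent dictionaries for $s$ up to about $\sqrt d$~\cite{AAN,AGM,AGMM}. Sum-of-squares methods~\cite{BKS,MSS} and the subspace method of~\cite{NW} go further. For square dictionaries there are global guarantees for descent methods on the sphere~\cite{SQW,BJS}, and an analysis of alternating minimization from a suitable starting point~\cite{Liang}. Objectives and iterations that seek individual atoms are studied in~\cite{Qu,Christie}. None of these works shows that alternating minimization finds an overcomplete dictionary from a random start.

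\paragraph{Techniques:}
We identify the lasso solution by a primal--dual witness~\cite{Wainwright}, and we use an objective with frozen signs as in~\cite{GJB}. Our argument for leaving saddle points follows the pattern of~\cite{Pemantle,GHJY,Jin}, with sampling noise in place of an explicit perturbation as in~\cite{Daneshmand}. Training on corrupted inputs is familiar from denoising autoencoders~\cite{Vincent}. Learning components one after another has been studied for overparameterized tensor decomposition~\cite{GRWZ}.

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|Z\|_1$ for the sum of the absolute entries, and $B_J$ for the columns indexed by $J$. Asymptotic notation refers to $d\to\infty$ with the constants $\gamma,M,K$ below fixed. Both $a\lesssim b$ and $a=\tO(b)$ mean that $\|a\|\le b(\log d)^{O(1)}$. We write $a\ll b$ if $a\le d^{-\Omega(1)}b$. The symbol $\poly$ stands for a power of $r$ whose exponent does \emph{not} depend on $K$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $d^{-\omega(1)}$. Finally, $\clip(u)$ is the projection of $u$ on $[-\lambda,\lambda]$, and $\soft(u)=u-\clip(u)$.

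\section{Algorithm}

Algorithm~\ref{alg} performs one lasso step and one least squares step on each batch. Both are convex programs, which we assume are solved exactly. A column that no sample uses does not enter the least squares problem and keeps its value.

\begin{algorithm}[h]
\caption{Alternating minimization on noisy minibatches}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial dictionary $B(0)\in\R^{d\times r}$, batch size $n$, noise levels $\tau_t$, penalties $\lambda_t$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw $n$ new samples, add independent $\mathcal N(0,\tau_t^2I)$ noise to each, and call the result $Y$.
\STATE $Z=\arg\min_Z\ \frac12\|Y-B(t)Z\|_F^2+\lambda_t\|Z\|_1$
\STATE $B(t+1)=\arg\min_B\ \|Y-BZ\|_F^2$ subject to $\|b_j\|\le1$ for all $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results and their proofs}

\subsection{Assumptions}

Fix constants $\gamma\in(0,1/10)$ and $M\ge1$, and put $\mu=(\log d)^{1/\gamma}/\sqrt d$.

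\begin{itemize}
\item[$(A1)$] \textbf{Incoherent dictionary:} We have $d\le r\le d^{1/\gamma}$. The atoms have unit norm, $|\ip{a_i}{a_j}|\le\mu$ for $i\ne j$, and $\|A^*\|^2\le\mu^2r$.
\item[$(A2)$] \textbf{Sparse coefficients:} The support $S$ of $x$ is a uniformly random $s$-subset of $[r]$, where $1\le s\le d^{1/3-\gamma}$. The non-zero entries are i.i.d.\ and symmetric, with magnitudes in $[1,M]$.
\item[$(A3)$] \textbf{Random start:} The $r$ columns of $B(0)$ are independent and uniform on the unit sphere.
\item[$(A4)$] \textbf{Parameters:} For an integer constant $K$,
\[
n=r^K,\qquad t_0=\lceil n^{5/4}\rceil,\qquad \tau_t=d^{-1/3}\,2^{-\max(t-t_0,0)},\qquad\lambda_t=2\tau_t\sqrt{\log n}.
\]
\end{itemize}

Assumption $(A1)$ holds with high probability for random unit atoms, and it holds for unions of mutually unbiased bases. The penalty is $\sqrt2$ times the universal threshold of~\cite{DJ} for $n$ observations. The algorithm does not need to know $s$ or the law of the coefficients.

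\subsection{Guarantees for Alternating Minimization}

\begin{theorem}[Global convergence]\label{thm:main}
There is a constant $K_0=K_0(\gamma,M)$ such that the following holds for every fixed $K\ge K_0$ and all sufficiently large $d$. Under $(A1)$--$(A4)$, with probability at least $1-n^{-1/5}$, there are a permutation $\pi$ and signs $\varepsilon_i$ such that the iterates of Algorithm~\ref{alg} satisfy
\[
\max_{i\in[r]}\ \|\varepsilon_i\,b_{\pi(i)}(t_0+j)-a_i\|\ \lesssim\ 2^{-j}d^{-2/3}\qquad\text{for all }0\le j\le\sqrt n .
\]
\end{theorem}

\paragraph{Remarks:}
Any accuracy $\epsilon\ge2^{-\sqrt n}$ is reached after $t_0+\lceil\log_2(1/\epsilon)\rceil$ iterations. The proof uses $(A3)$ only to ensure that the initial columns have inner products at most $\mu$ with the atoms and with each other. So the start need not contain any information about $A^*$.

\subsection{Using the Noise in the Data}

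The analysis does not depend on where the noise comes from.

\begin{corollary}[Noisy samples]
Suppose that the samples are $A^*x+\mathcal N(0,\sigma^2I)$ with known $\sigma\le d^{-1/3}$. Run Algorithm~\ref{alg} for $t_0$ iterations, adding noise of variance $d^{-2/3}-\sigma^2$. Under the other assumptions of Theorem~\ref{thm:main}, with probability at least $1-n^{-1/5}$, every atom is recovered to within $\tO(d^{-2/3})$.
\end{corollary}

When $\sigma=d^{-1/3}$ nothing is added, and the statement concerns unmodified minibatch alternating minimization. In this case the noise in a sample has more energy than the signal.

\subsection{Overview of Proof}

Put $\tau=d^{-1/3}$, $\lambda=2\tau\sqrt{\log n}$, $\theta=s/r$ and $\beta=\tau d^{-\gamma/4}$. We will repeatedly use the relations
\begin{equation}\label{eq:scales}
\lambda\lesssim\tau,\qquad \sqrt s\,\mu\ll\beta\ll\tau,\qquad s\tau\ll1,\qquad\sqrt s\,\tau^2\ll\mu,\qquad\theta\sqrt s\ll\mu,\qquad\theta s\ll\tau .
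\end{equation}
We do not show that~\eqref{eq:obj} is free of bad local minima. We show that the iterates stay in the following set.

\begin{definition}\label{def:valid}
Let $L\subseteq[r]$, $U=[r]\setminus L$, and $T\subseteq U$ with $k=|T|\le s$. A matrix $B$ with $r$ unit columns is \emph{$(L,T)$-valid} if, after relabeling and changes of sign, its columns are as follows.
\begin{itemize}
\item For each $l\in L$ there is a \emph{locked} column $b_l$ with $\|b_l-a_l\|\le\mu$.
\item If $T\neq\emptyset$, there is one \emph{moving} column $b_0$. The vector $c=(\ip{a_i}{b_0})_{i\in T}$ satisfies $\|c\|\ge\frac12\sqrt k\,d^{-1/6}$. Moreover $|\ip{v}{b_0}|\le\beta$ whenever $v$ is an idle column or an atom $a_i$ with $i\notin T$.
\item The other columns are \emph{idle}. Their inner products with every atom and with each other are at most $\mu$ in absolute value.
\end{itemize}
\end{definition}

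Next we describe the code that we expect the lasso to return.

\begin{definition}\label{def:ideal}
Let $B$ be $(L,T)$-valid, and let $y=A^*x+\tau g$ with $g\sim\mathcal N(0,I)$. Put $\sigma_i=\sign x_i$ and $J=S\cap L$. The columns $b_l$ with $l\in J$ are \emph{on}, and $b_0$ is on if $S\cap T\ne\emptyset$. All other columns are \emph{off}. The \emph{ideal code} $z$ minimizes
\begin{equation}\label{eq:ideal}
\tfrac12\|y-Bz\|^2+\lambda\sum_{l\in J}\sigma_lz_l+\lambda|z_0|
\end{equation}
over the vectors supported on the columns that are on. Its residual is $\rho=y-Bz$. An off column $w$ \emph{fires} if $|\ip w\rho|\ge\lambda$.

A batch is \emph{quiet} if there is no firing. It is \emph{simple} if there is exactly one firing, and on that sample every other off column $w'$ has $|\ip{w'}\rho|\le\lambda/2$.
\end{definition}

In the next four lemmas the current dictionary is $(L,T)$-valid, the parameters are $\tau$ and $\lambda$, and probabilities are conditional on the past. The first lemma says that firings are rare, but do occur.

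\begin{lemma}[Sparse coding step]\label{lem:code}
\begin{enumerate}
\item[(a)] W.o.p., the ideal code is the unique lasso solution on each sample on which no column fires.
\item[(b)] The batch fails to be quiet with probability at most $rn^{-1+o(1)}$. It is neither quiet nor simple with probability at most $r^2n^{-3/2+o(1)}$.
\item[(c)] If $T=\emptyset$ and $U\neq\emptyset$, then with probability at least $\theta n^{-1-o(1)}$ an idle column fires on a sample with $S\cap U\ne\emptyset$.
\end{enumerate}
\end{lemma}

Quiet batches preserve validity, however many atoms are still missing.

\begin{lemma}[Dictionary step]\label{lem:step}
W.o.p., if the batch is quiet, then the next dictionary $B'$ is $(L,T)$-valid, and the following hold.
\begin{enumerate}
\item[(a)] If $T=\emptyset$, then $\|b_l'-a_l\|\lesssim\tau^2$ for all $l\in L$.
\item[(b)] If $T\ne\emptyset$, then the new vector $c'$ has $\|c'\|\ge0.9$.
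\item[(c)] If $k=1$ and $\|c\|\ge1/2$, then $B'$ is $(L\cup T,\emptyset)$-valid.
\end{enumerate}
\end{lemma}

An idle column that fires is fitted to a single sample. It becomes correlated with the missing atoms of that sample and with no others.

\begin{lemma}[Waking a column]\label{lem:wake}
Let $T=\emptyset$. W.o.p., the following holds if the batch is simple. If an idle column fires, on a sample with support $S$, then $B'$ is $(L,S\cap U)$-valid. If a locked column fires, then $B'$ is $(L,\emptyset)$-valid. In both cases $\|b_l'-a_l\|\lesssim\tau^2$ for all $l\in L$.
\end{lemma}

The moving column may come close to a stationary mixture of several atoms. The $\ell_1$ penalty makes every such mixture a strict saddle point, and the randomness of the batch is enough to leave it.

\begin{lemma}[Locking a column]\label{lem:lock}
Let $T\neq\emptyset$. With probability at least $1-rn^{-1/4+o(1)}$, within $n^{3/4}$ iterations the dictionary is $(L\cup\{i\},\emptyset)$-valid for some $i\in T$.
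\end{lemma}

Locking takes at most $n^{3/4}$ iterations, while firings are typically $n^{1-o(1)}/r$ iterations apart. This is why two columns never compete for an atom. The last lemma covers the final phase.

\begin{lemma}[Linear convergence]\label{lem:cool}
Let $\varsigma\in(0,1]$, and let $B$ have unit columns with $\|b_l-a_l\|\le\varsigma\mu$ for all $l\in[r]$. Run one iteration with parameters $\varsigma\tau$ and $\varsigma\lambda$. With probability at least $1-rn^{-1+o(1)}$, the new columns have unit norm and $\|b_l'-a_l\|\lesssim\varsigma\tau^2$. The bounds are uniform in $\varsigma$.
\end{lemma}

\subsection{Detailed Proof of Theorem~\ref{thm:main}}

The lemmas are proved in the appendix. The run uses $d^{O(1)}$ samples, so we may assume that every event that holds w.o.p.\ does occur. In particular $B(0)$ is $(\emptyset,\emptyset)$-valid, because a random unit vector has inner product at most $\log d/\sqrt d$ with a fixed unit vector w.o.p.

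We follow the pair $(L,T)$ up to time $t_0$. Call an iteration \emph{resting} if it begins with $T=\emptyset$. By Lemma~\ref{lem:code}(b), the probability that some resting iteration has a batch that is neither quiet nor simple is at most
\[
t_0r^2n^{-3/2+o(1)}=r^2n^{-1/4+o(1)}.
\]
Outside this event, Lemmas~\ref{lem:step} and~\ref{lem:wake} show that each resting iteration produces an $(L,T)$-valid dictionary with the same $L$. Whenever $T\neq\emptyset$ we apply Lemma~\ref{lem:lock}, which returns us to a resting iteration with $|L|$ larger by one. This happens at most $r$ times, so the total probability of failure in that lemma is at most $r^2n^{-1/4+o(1)}$.

As long as $U\neq\emptyset$, the event of Lemma~\ref{lem:code}(c) produces a non-empty $T$. The probability of waiting more than $n^{9/8}$ resting iterations for it is at most $\exp(-\theta n^{1/8-o(1)})$. Hence $L=[r]$ after at most $r(n^{9/8}+n^{3/4})<t_0-1$ iterations. All later iterations before time $t_0$ are resting. By Lemmas~\ref{lem:step}(a) and~\ref{lem:wake}, the columns of $B(t_0)$ are within $\tO(\tau^2)$ of the atoms.

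Since $\tau^2\ll\mu$, we can now apply Lemma~\ref{lem:cool} inductively with $\varsigma=2^{-j}$ for $0\le j<\sqrt n$. This gives the stated bound and adds $rn^{-1/2+o(1)}$ to the probability of failure. The total is less than $n^{-1/5}$ for $K$ large. \qed

\section{Conclusions}

Alternating minimization on noisy minibatches recovers an incoherent overcomplete dictionary from a random start, with no surplus columns and no rule for repairing bad ones. The noise in the samples does the work that is usually assigned to an initialization procedure or a replacement heuristic.

Three questions remain. The first is whether the sparsity can be raised from $d^{1/3}$ to $\sqrt d$. Our limit comes from keeping the moving column incoherent with the locked ones. The second is whether small batches suffice. The third is what happens with a smaller penalty, when many columns move at once. That regime is likely to be much faster, and it needs an argument that does not rely on a separation of time scales.

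\appendix
\section{Proofs for alternating minimization}

We first record formulas for the ideal code. Section~\ref{sec:mainlemmas} proves the five main lemmas, using three technical lemmas that are proved in Section~\ref{sec:tech}.

Fix an $(L,T)$-valid $B$, and put $e_l=a_l-b_l$ for $l\in L$. Let $m_1,m_2\ge1$ be the first two moments of the magnitude of a non-zero coefficient. If $T\neq\emptyset$, then
\begin{equation}\label{eq:cnorm}
\sqrt k\,\tau\ll\|c\|\le1.1,\qquad\sqrt k\,\mu\lesssim\tau\|c\|.
\end{equation}

\paragraph{Geometry of a support.}
Let $\Gamma=(B_J^\top B_J)^{-1}$, and let $b_l^*$, $l\in J$, be the columns of $B_J\Gamma$. Let $P$ be the orthogonal projection on the span of $B_J$, and put $Q=I-P$ and $q=\|Qb_0\|^2$. Inner products among atoms, locked columns and idle columns with different indices are at most $4\mu$, and $s\mu\ll1$. By the Neumann series, the entries of $\Gamma-I$ are $O(\mu)$. So if $v$ is an atom with index outside $J$, or an off column other than $b_0$, then
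\begin{equation}\label{eq:geom}
\ip{b_l^*}{v}=O(\mu),\qquad\|Pv\|=O(\sqrt s\mu).
\end{equation}
In the same way $\ip{b_l^*}{b_0}=O(\beta)$ and $q\ge1/2$.

We have $\E|S\cap T|\le\theta s\le1$ and $\E\sum_{i\in S\setminus T}\ip{a_i}{b_0}^2\le\theta\|A^*\|^2\le\beta^2$. Each term of the last sum is at most $\beta^2$. By Bernstein's inequality for sampling without replacement, w.o.p.
\begin{equation}\label{eq:typical}
|S\cap T|\lesssim1,\qquad\sum_{i\in S\setminus T}\ip{a_i}{b_0}^2\lesssim\beta^2,\qquad\text{and hence}\qquad\|Pb_0\|\lesssim\beta .
\end{equation}
All random variables below have moments bounded by $\poly$. So events of probability $d^{-\omega(1)}$ do not affect our estimates of expectations, and we assume~\eqref{eq:typical} without further mention.

\paragraph{The ideal code.}
Minimizing~\eqref{eq:ideal} first in $z_J$ and then in $z_0$ gives
\begin{equation}\label{eq:z}
z_0=\mathbf 1_{\{S\cap T\neq\emptyset\}}\frac{\soft(u)}q,\qquad z_l=z_l^0-z_0\ip{b_l^*}{b_0},\qquad\rho=\rho^0-z_0Qb_0,
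\end{equation}
where $u=\ip{b_0}{\rho^0}$ and
\begin{align}
\rho^0&=\tau Qg+\sum_{i\in S}\sigma_ip_i,&p_i&=\begin{cases}|x_i|Qe_i+\lambda b_i^*,&i\in J,\\|x_i|Qa_i,&i\notin J,\end{cases}\label{eq:rho}\\
z^0_l&=\tau\ip{b_l^*}g+\sum_{i\in S}\sigma_i\kappa_{li},&\kappa_{li}&=|x_i|\ip{b_l^*}{a_i}-\lambda\Gamma_{li}\mathbf 1_{\{i\in J\}}.\label{eq:z0}
\end{align}
Here $\kappa_{ll}=|x_l|-\lambda+O(\mu)$, and $\kappa_{li}=O(\mu)$ for $i\neq l$. Neither $p_i$ nor $\kappa_{li}$ depends on the signs or on $g$. By~\eqref{eq:geom} and~\eqref{eq:typical}, the numbers $\omega_i=\ip{b_0}{p_i}$ satisfy
\begin{equation}\label{eq:omega}
\omega_i=|x_i|c_i+\tO(\tau^2)\ \ (i\in S\cap T),\qquad\omega_l=\tO(\mu)\ \ (l\in J),\qquad\sum_{i\in S\setminus T}\omega_i^2\lesssim\beta^2 .
\end{equation}
Hoeffding's inequality for the signs now shows that w.o.p.\ $|z_0|\lesssim1$, $\|\rho^0\|\lesssim d^{1/6}$, and
\begin{equation}\label{eq:zl}
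|z_l-x_l|\le\tau\log d\qquad(l\in J).
\end{equation}

\paragraph{Population quantities.}
Restrict $B$ and $z$ to the locked and moving columns. Let $F(B)$ be the expectation of the minimum of~\eqref{eq:ideal}, and put
\[
W=\E[zz^\top],\qquad D=\E[\rho z^\top]=-\nabla F(B).
\]
Let $\widehat W$ and $\widehat D$ be the corresponding batch averages. By Bernstein's inequality they are within $\poly\cdot n^{-1/2}$ of $W$ and $D$ w.o.p. We write $D_j$ for a column of $D$, and $\Pi_j=I-b_jb_j^\top$. The gradient of $F$ on the product of unit spheres is the matrix $G$ with columns $-\Pi_jD_j$.

\subsection{Proofs of main lemmas}\label{sec:mainlemmas}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
By~\eqref{eq:zl}, $\sign z_l=\sigma_l$ for $l\in J$. So the ideal code satisfies the lasso optimality conditions at the columns that are on. If no column fires, it satisfies them strictly at the others. The columns that are on are linearly independent, which gives uniqueness and proves (a).

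Let $w$ be an off column. If $w\ne b_0$, then $\ip w{p_i}=O(\mu)$ for all $i\in S$, by~\eqref{eq:geom}. If $w=b_0$, then $S\cap T=\emptyset$ and~\eqref{eq:omega} applies. In both cases $\sum_i\ip w{p_i}^2\lesssim\beta^2$, $\|Pw\|\lesssim\beta$ and $|z_0\ip w{Qb_0}|\lesssim\beta$. Hence w.o.p.
\begin{equation}\label{eq:fire}
\ip w\rho=\tau\ip wg+\tO(\beta).
\end{equation}
Recall that $\beta\ll\tau$ and $\lambda=2\tau\sqrt{\log n}$. So, given $S$, the column $w$ fires with probability $n^{-2+o(1)}$. This gives the first bound in (b). It also gives (c), because an idle column exists and $\P(S\cap U\neq\emptyset)\ge\theta$.

Two off columns $w,w'$ have inner product $o(1)$. So the probability that $w$ fires and $|\ip{w'}\rho|>\lambda/2$ is at most $n^{-2-1/2+o(1)}$. Firings on two different samples of the batch have probability at most $(rn^{-1+o(1)})^2$. A union bound completes (b).
\end{proof}

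\begin{proof}[Proof of Lemma~\ref{lem:step}]
The idle columns are unused and do not change. Let $\Delta=B'-B$. Each used column is optimal given the others. So $b_j'$ is the projection of $h_j/\widehat W_{jj}$ on the unit ball, where
\begin{equation}\label{eq:update}
h_j=\widehat W_{jj}b_j+\widehat D_j-\sum_{i\neq j}\widehat W_{ij}\Delta_i .
\end{equation}
For $K$ large, the sampling errors $\poly\cdot n^{-1/2}$ are smaller than all the error terms below.

\emph{Locked columns.} Let $\delta=\max_{l\in L}\|\Delta_l\|$. We use Lemma~\ref{lem:moments}(a,b), together with $\|\Delta_0\|\le2$ and $\Pi_le_l=e_l+O(\mu^2)$. With $\alpha_l=\ip{b_l}{D_l}/W_{ll}=\Theta(\lambda)$, they give
\begin{equation}\label{eq:locked}
h_l/\widehat W_{ll}=(1+\alpha_l)a_l+\tO(\tau^2+\theta\sqrt k+s\mu\delta).
\end{equation}
The projection is a contraction and maps $(1+\alpha_l)a_l$ to $a_l$. So $\delta\le\mu+o(\mu+\delta)$, which implies $\delta\le2\mu$. It follows that
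\[
\|b_l'-a_l\|\lesssim\tau^2+\theta\sqrt k\ll\mu .
\]
The vector in~\eqref{eq:locked} has norm greater than one, so $\|b_l'\|=1$. This proves (a), and shows that locked columns remain locked.

\emph{The moving column.} By Lemma~\ref{lem:moments}(b,c),
\[
h_0=\sum_{i\in T}\hat c_ia_i+\tO\big(\theta k\tau^2+\theta\,s\tau\sqrt k\,\mu\|c\|\big),\qquad\|\hat c\|=(1+o(1))\,\theta m_2\|c\| .
\]
The second error term bounds the sum in~\eqref{eq:update}. It is $\ll\lambda\theta\|c\|$, whereas $\ip{b_0}{D_0}=\lambda\E|z_0|\gtrsim\lambda\theta\|c\|$. Hence $\ip{b_0}{h_0}>\widehat W_{00}$, and $b_0'=h_0/\|h_0\|$. Therefore
\[
b_0'=\sum_{i\in T}\frac{\hat c_i}{\|h_0\|}\,a_i+\tO\Big(\frac{k\tau^2}{\|c\|}+s\tau\sqrt k\,\mu\Big).
\]
By Definition~\ref{def:valid}, the error is $\tO(\sqrt k\mu)$. The atoms in $T$ are nearly orthonormal, so $\|\hat c\|/\|h_0\|=1+o(1)$ and $\|c'\|=1+o(1)$. This proves (b). If $v$ is an idle column or an atom outside $T$, then $|\ip v{b_0'}|\lesssim\sqrt k\mu\ll\beta$. So $B'$ is valid. If $T=\{i\}$ and $\|c\|\ge1/2$, the error is $\tO(\tau^2+s\tau\mu)\ll\mu$. Then $b_0'$ is within $\mu$ of $\pm a_i$, which proves (c).
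\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wake}]
Bounds that hold w.o.p.\ hold for all samples of the batch at once, and so they hold for the sample $y$ on which a column $w$ fires. On this sample set
\[
z_w=\soft(\ip w{\rho^0})/\|Qw\|^2,\qquad z_l=z_l^0-z_w\ip{b_l^*}w\quad(l\in J).
\]
By~\eqref{eq:fire}, $|z_w|\lesssim\tau$, and $z_w\neq0$ almost surely. The entries $z_l$ and the residual correlations of the other off columns change by $\tO(\tau\mu)$. Since the batch is simple, this code is the unique lasso solution. The resulting change in~\eqref{eq:update} for a locked column is at most $\poly/n$. So~\eqref{eq:locked} still holds, with $\|b_l'\|=1$ and $\|b_l'-a_l\|\lesssim\tau^2$. This settles the case in which $w$ is locked.

Suppose that $w$ is idle. Only $y$ uses it, so its new value $w'$ is the projection of $\tilde\rho/z_w$ on the unit ball, where
\[
\tilde\rho=y-B_J'z_J=\tau g+\sum_{i\in S\cap U}x_ia_i+\sum_{l\in J}(x_l-z_l)a_l+\sum_{l\in J}z_l(a_l-b_l').
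\]
The first term has norm $(1+o(1))d^{1/6}$, and the others have norm $O(\sqrt s)\ll d^{1/6}$. Thus $w'=\pm(1+o(1))d^{-1/6}\tilde\rho$, and $w'$ is a unit vector.

Let $v$ be an atom or another idle column. We bound its inner products with the four terms in turn. The first is at most $\tau\log d$ w.o.p. By Hoeffding's inequality, the second is $x_i+\tO(\sqrt s\mu)$ if $v=a_i$ with $i\in S\cap U$, and $\tO(\sqrt s\mu)$ otherwise. The third is at most $2\tau\log d$, by~\eqref{eq:zl} and $s\mu\ll1$. The fourth is $\tO(s\tau^2)\ll\tau$.

Hence $|\ip{a_i}{w'}|\ge\frac12d^{-1/6}$ for $i\in S\cap U$, and $|\ip v{w'}|\le4\log d/\sqrt d\le\mu$ for every other $v$. So $w'$ is a moving column for the set $S\cap U$ if this set is non-empty, and it is idle otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
We stop the process if a batch is not quiet or an event that holds w.o.p.\ fails. By Lemma~\ref{lem:code}(b), this happens within $n^{3/4}$ iterations with probability at most $rn^{-1/4+o(1)}$. Until then the dictionary is $(L,T)$-valid, and $\|c\|\ge0.9$ after the first iteration.

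Call $B$ \emph{decided} if it is $(L,\{i\})$-valid with $|c_i|\ge1/2$ for some $i\in T$. Once this happens we replace $T$ by $\{i\}$, and Lemma~\ref{lem:step}(c) finishes the proof in one more iteration. So it suffices to show that, w.o.p., the process is stopped or decided within $n^{3/4}-1$ iterations. In what follows $L$ and $T$ are fixed.

\emph{Step 1: smoothness.} Given $x$, the variable $u$ is Gaussian with variance $\tau^2q\ge\tau^2/2$. By~\eqref{eq:z}--\eqref{eq:z0} and Gaussian integration by parts, $F$, $D$ and $W$ are averages over $x$ of polynomials in $B$, $\Gamma$, $1/q$ and Gaussian smoothings of $\soft$, $\soft^2$ and their derivatives. So these functions and their first three derivatives are bounded by $\poly$ within distance $1/r$ of any valid $B$.

\emph{Step 2: descent.} The ideal code for $B$ is feasible in~\eqref{eq:ideal} for $B'=B+\Delta$. Hence
\[
F(B')\le F(B)-\ip D\Delta+\tfrac12\ip{\Delta W}\Delta .
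\]
Optimality of $B'$ over a convex set that contains $B$ gives $\ip{\widehat D-\Delta\widehat W}\Delta\ge0$. Lemma~\ref{lem:moments} gives $W\succeq(\theta/10)I$: the diagonal entries are at least $\theta/3$, and the rest of the matrix has norm $\tO(\theta s\mu+\sqrt r\,\theta^2\tau\sqrt k)\ll\theta$. Together with the sampling bounds, these facts yield
\begin{equation}\label{eq:descent}
F(B')\le F(B)-\frac{\|\Delta\|_F^2}{\poly}+\frac{\poly}n .
\end{equation}
Put $R=n^{-1/3}$. Call a step \emph{long} if $\|\Delta\|_F>R$, and \emph{short} otherwise.

\emph{Step 3: short steps are nearly linear.} The optimality conditions for $B'$ read
\[
\Delta(\widehat W+\Lambda')=\widehat D-B\Lambda',
\]
where $\Lambda'$ is a diagonal matrix of multipliers. Let $\Lambda=\mathrm{diag}(\ip{b_j}{D_j})\succeq0$. For a short step, the inner product of column $j$ with $b_j$ shows that $\Lambda'=\Lambda+O(\poly\,R)$. Let $\Pi$ apply $\Pi_j$ to column $j$, and put $\xi=\widehat D-D$. Then
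\begin{equation}\label{eq:linear}
\Pi[\Delta(W+\Lambda)]=-G+\Pi\xi+O(\poly\,R^2),\qquad\Delta=\Pi\Delta+O(R^2).
\end{equation}
The second relation holds because $B$ and $B'$ have unit columns. In particular, a short step requires $\|G\|_F\le\poly\,R\le n^{-1/4}$.

\emph{Step 4: short steps cannot persist.} Consider a window of $t_1=\poly$ iterations, numbered from $0$, that begins at an undecided $B$ with $\|c\|\ge0.9$. We say that the window is \emph{cut} when a step is long, or the process is stopped or decided. We claim that it is cut with conditional probability at least $1/\poly$.

By Step 3 we may assume that $\|G(B)\|_F\le n^{-1/4}$. Let $\mathcal H$ be the Riemannian Hessian of $F$ at $B$. On the tangent space at $B$, the operator $\mathcal P V=\Pi[V(W+\Lambda)]$ is symmetric, with eigenvalues between $1/\poly$ and $\poly$. By Lemma~\ref{lem:saddle}, there is a tangent $V$ with $\|V\|_F=1$ such that
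\[
\mathcal HV=-\nu\,\mathcal PV,\qquad 1/\poly\le\nu\le\poly .
\]
We fix $t_1$ so that $(1+\nu)^{t_1}\ge n$ for all $\nu$ in this range. Let $G_t,\Delta_t,\xi_t$ refer to iteration $t$ of the window, and put $\psi_t=\ip V{G_t}$.

If the window is not cut, all its iterates are within $t_1R$ of $B$. By Step 1 we may then use the values of $\Pi,W,\Lambda$ at $B$ in~\eqref{eq:linear}, at the cost of a further $O(\poly\,R^2)$. Taylor's theorem gives
\[
\psi_{t+1}=\psi_t+\ip{\mathcal HV}{\Pi\Delta_t}+O(\poly\,R^2)=(1+\nu)\psi_t-\nu\ip V{\xi_t}+O(\poly\,R^2).
\]
Since $|\psi_{t_1}|\le\poly$, it follows that on this event
\begin{equation}\label{eq:X}
X:=\psi_0-\nu\sum_{t<t_1}(1+\nu)^{-t-1}\ip V{\xi_t}=O(\poly\cdot n^{-2/3}).
\end{equation}

Define $X$ on the whole probability space by setting $\xi_t=0$ in the iterations after a cut. The variables $\ip V{\xi_t}$ are martingale differences. Each is an average of $n$ independent centered terms, so its fourth moment is at most $\poly/n^2$. By Lemma~\ref{lem:var}, the first has variance at least $1/(n\,\poly)$. Therefore
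\[
\E X^2\ge\psi_0^2+\frac1{n\,\poly},\qquad\E X^4\le8\psi_0^4+\frac{\poly}{n^2}.
\]
By the Paley--Zygmund inequality, $|X|\ge n^{-1/2}/\poly$ with probability at least $1/\poly$. For $K$ large this is incompatible with~\eqref{eq:X}, which proves the claim.

\emph{Step 5: conclusion.} Divide the iterations after the first into consecutive windows. By Step 4 and Azuma's inequality, w.o.p.\ either the process is stopped or decided by time $n^{3/4}-1$, or it makes at least $n^{3/4}/\poly$ long steps. In the second case~\eqref{eq:descent} shows that $F$ decreases by at least $n^{1/12}/\poly-\poly\cdot n^{-1/4}$. For $K$ large this contradicts $|F|\le\poly$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cool}]
Now $J=S$, and there is no moving column. Formula~\eqref{eq:rho} becomes
\[
\rho/\varsigma=\tau Qg+\sum_{l\in S}\sigma_l\big(|x_l|\,Q(e_l/\varsigma)+\lambda b_l^*\big),\qquad\|e_l/\varsigma\|\le\mu .
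\]
So~\eqref{eq:fire}, Lemma~\ref{lem:moments}(a) and the sampling bound hold for $\rho/\varsigma$, $D/\varsigma$ and $\widehat D/\varsigma$, with $e_l/\varsigma$ in place of $e_l$. The estimates for $z$ and $W$ remain true. Hence the batch is quiet with probability at least $1-rn^{-1+o(1)}$, and~\eqref{eq:locked} becomes
\[
h_l/\widehat W_{ll}=(1+\Theta(\varsigma\lambda))\,a_l+\tO(\varsigma\tau^2+s\mu\delta).
\]
As before, $\delta\le2\varsigma\mu$, and the conclusion follows.
\end{proof}

\subsection{Main Technical Lemmas}\label{sec:tech}

The interference between atoms in a single sample is too large for our purposes, but it shrinks when averaged over the support. Let $\tilde a_j=b_j$ for $j\in L$, and $\tilde a_j=a_j$ otherwise. The matrix of these vectors has squared norm at most $4\mu^2r$. Also $\P(j\in S\mid i\in S)\le\theta$ for $j\neq i$. So for every $i$ and every fixed unit vector $v$,
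\begin{equation}\label{eq:avg}
\E\Big[\sum_{j\in S\setminus\{i\}}\ip{\tilde a_j}v^2\ \Big|\ i\in S\Big]\le4s\mu^2 .
\end{equation}
The vectors $\tilde a_j$, $j\in S$, are nearly orthonormal. Hence, by Cauchy--Schwarz, any random vector $\zeta$ in the span of $\{\tilde a_j:j\in S\setminus\{i\}\}$ satisfies
\begin{equation}\label{eq:avg2}
\E\big[|\ip v\zeta|\ \big|\ i\in S\big]\le4\sqrt s\mu\ \E\big[\|\zeta\|^2\ \big|\ i\in S\big]^{1/2}.
\end{equation}
If $v\perp\tilde a_i$, we may include $\tilde a_i$ in the span.

\begin{lemma}[Population moments]\label{lem:moments}
The following hold for $l\in L$.
\begin{enumerate}
\item[(a)] $W_{ll}=\theta(m_2+\tO(\tau))$, \ $\ip{b_l}{D_l}=\theta\lambda(m_1+o(1))$, \ and \ $\Pi_lD_l=\theta m_2\Pi_le_l+\theta\,\tO(\tau^2+\theta\sqrt k)$.
\item[(b)] $\sum_{j\in L\setminus\{l\}}|W_{jl}|\lesssim\theta s\mu$ \ and \ $|W_{0l}|\lesssim\theta^2\tau\sqrt k\|c\|$.
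\item[(c)] Suppose $T\neq\emptyset$. For $i\in T$ put $\hat c_i=\E[x_iz_0]$ and $\chi_i=\E[x_i\clip(u)\mid i\in S]$. Then
\[
W_{00}b_0+D_0=\sum_{i\in T}\hat c_ia_i+\tO(\theta k\tau^2),\qquad\hat c_i=\theta\big(m_2c_i-\chi_i+\tO(\tau^2)\big).
\]
Moreover $\|\hat c\|=(1+o(1))\theta m_2\|c\|$, \ $\E|z_0|\gtrsim\theta\|c\|$, \ and \ $W_{00}\ge\theta\|c\|^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\E'$ denote expectation over the signs and $g$, with $S$ and the magnitudes fixed. By~\eqref{eq:omega}, $\E'|z_0|\lesssim\sum_{i\in S\cap T}(|c_i|+\tau)$. With~\eqref{eq:cnorm} this gives
\begin{equation}\label{eq:z0mean}
\E\big[|z_0|\ \big|\ l\in S\big]\lesssim\theta\sqrt k\|c\| .
\end{equation}

(a) The first two claims follow from~\eqref{eq:zl} and $\ip{b_l}\rho=\lambda\sigma_l$. For the third, let $l\in S$. Since $Qb_l^*=0$, the noise does not contribute to $\E'[\rho^0z_l^0]$, and
\[
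\E'[\rho^0z_l^0]=\sum_{i\in S}\kappa_{li}p_i=\kappa_{ll}|x_l|e_l+\lambda\kappa_{ll}b_l+\sum_{i\in J\setminus\{l\}}\kappa_{li}|x_i|e_i+\zeta .
\]
Here $\zeta$ lies in the span of $\{\tilde a_j:j\in S\}$, and $\|\zeta\|=O(\sqrt s\mu)$. The first term is $x_l^2e_l+O(\lambda\mu)$, and the sum over $J\setminus\{l\}$ is $O(s\mu^2)$. Applying~\eqref{eq:avg2} to unit vectors $v\perp b_l$, we obtain
\[
\Pi_l\,\E[\rho^0z_l^0\mid l\in S]=m_2\Pi_le_l+\tO(\tau^2).
\]
Finally, $\rho z_l-\rho^0z_l^0=-z_0(z_lQb_0+\ip{b_l^*}{b_0}\rho^0)$ has norm $\tO(|z_0|)$, because $\beta d^{1/6}\le1$. Now use~\eqref{eq:z0mean}.

(b) For distinct $j,l\in J$ we have $\E'[z_j^0z_l^0]=\tau^2\Gamma_{jl}+\sum_i\kappa_{ji}\kappa_{li}=O(\mu)$. Replacing $z^0$ by $z$ changes the product by $\tO(\beta|z_0|)$, and~\eqref{eq:z0mean} also holds given $j,l\in S$. So $|W_{jl}|\lesssim\theta^2\mu$, and the first bound follows.

For the second, write $z_l=x_l+\tO(\tau)$. Since $\soft$ is $1$-Lipschitz, flipping one sign shows that
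\begin{equation}\label{eq:flip}
\phi_i:=\E'[\sigma_iz_0]\qquad\text{satisfies}\qquad|\phi_i|\le2|\omega_i|\,\mathbf 1_{\{S\cap T\neq\emptyset\}} .
\end{equation}
Hence $|W_{0l}|\lesssim\theta(\theta k\mu+\tau\theta\sqrt k\|c\|)$, and~\eqref{eq:cnorm} gives the claim.

(c) By~\eqref{eq:z}, $W_{00}b_0+D_0=\E[\rho^0z_0+z_0^2Pb_0]$. Suppose that $S\cap T\neq\emptyset$. Gaussian integration by parts gives $\|\E'[\tau Qg\,z_0]\|\le2\tau^2$. By~\eqref{eq:omega} and~\eqref{eq:flip}, $\sum_{l\in J}\phi_l|x_l|Qe_l=\tO(s\mu^2)$. Therefore
\[
\E'[\rho^0z_0+z_0^2Pb_0]=\sum_{i\in S\cap T}\phi_i|x_i|a_i+\zeta+\tO(\tau^2),
\]
where
\[
\zeta=-\sum_{i\in S\cap T}\phi_i|x_i|Pa_i+\sum_{i\in S\setminus(J\cup T)}\phi_i|x_i|Qa_i+\lambda\sum_{l\in J}\phi_lb_l^*+\E'[z_0^2]\,Pb_0 .
\]
This vector lies in the span of $\{\tilde a_j:j\in S\setminus T\}$. Each of its four terms is $\tO(\beta)$, by \eqref{eq:geom}, \eqref{eq:typical} and~\eqref{eq:omega}. Summing~\eqref{eq:avg2} over $i\in T$ bounds the contribution of $\zeta$ by $\tO(\theta k\sqrt s\mu\beta)=\tO(\theta k\tau^2)$. Since $\P(S\cap T\neq\emptyset)\le\theta k$, the first formula follows.

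The formula for $\hat c_i$ follows from $z_0=(u-\clip u)/q$, from~\eqref{eq:omega}, and from $q=1-\tO(\beta^2)$. As $|\chi_i|\le M\lambda$, it gives $\|\hat c-\theta m_2c\|\lesssim\theta\sqrt k\tau\ll\theta\|c\|$. Next, $\|\hat c\|\le\E[\|x_T\|\,|z_0|]\lesssim\E|z_0|$. Finally, the $x_i$ are orthogonal random variables with $\E x_i^2=\theta m_2$, so Bessel's inequality gives $\|\hat c\|^2\le\theta m_2W_{00}$.
\end{proof}

\begin{lemma}[Mixtures are strict saddles]\label{lem:saddle}
Suppose that $\|c\|\ge0.9$ and $\|G\|_F\le n^{-1/4}$. Then one of the following holds.
\begin{enumerate}
\item[(i)] $B$ is $(L,\{i\})$-valid, with $|c_i|\ge1/2$, for some $i\in T$.
\item[(ii)] The Riemannian Hessian of $F$ at $B$ has an eigenvalue at most $-\theta\lambda/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\ip{b_0}{W_{00}b_0+D_0}=\E[z_0^2+\lambda|z_0|]$, and put $\eta=m_2-N/\theta$. The gradient condition says that $W_{00}b_0+D_0=Nb_0+O(n^{-1/4})$. Take the inner product with $a_i$ and use Lemma~\ref{lem:moments}(c). This gives
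\begin{equation}\label{eq:stat}
\eta\,c_i=\chi_i+\tO(\sqrt k\mu)\qquad(i\in T).
\end{equation}

To estimate $\chi_i$, put $u'=u-\sigma_i\omega_i$. Up to $\tO(\tau^2)$, the average of $x_i\clip(u)$ over $\sigma_i$ equals
\[
\tfrac12|x_i|\,\big[\clip(u'+|x_i|c_i)-\clip(u'-|x_i|c_i)\big].
\]
Multiplied by $\sign c_i$, this is always non-negative, and it is at least $\min(|c_i|,\lambda/2)$ when $|u'|\le\lambda/2$. Given $i\in S$, with probability $1-o(1)$ we have $S\cap T=\{i\}$ and $|u'|\le\lambda/2$. Hence
\[
\tfrac13\min(|c_i|,\lambda)-\tO(\tau^2)\ \le\ \chi_i\sign c_i\ \le\ M\lambda .
\]
The largest $|c_i|$ is at least $0.9/\sqrt k$, and $\lambda\ll1/\sqrt k$. Applying~\eqref{eq:stat} to this coordinate gives
\begin{equation}\label{eq:eta}
\lambda/4\le\eta\le2M\lambda\sqrt k\ll1 .
\end{equation}
If $|c_j|\le3\lambda$, then~\eqref{eq:stat} gives $(\frac19-\eta)|c_j|\lesssim\sqrt k\mu$, so that $|c_j|\le\beta$. Thus (i) holds if only one coordinate of $c$ exceeds $3\lambda$ in absolute value.

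Suppose instead that $|c_i|,|c_j|>3\lambda$ with $i\ne j$. Choose a unit vector $v\perp b_0$ in the span of $a_i$ and $a_j$. When $b_0$ is on, the minimum of~\eqref{eq:ideal} depends on $b_0$ through the term
\[
\min_{z_0}\ \big\{-z_0\ip{b_0}{\rho^0}+\tfrac12z_0^2\|Qb_0\|^2+\lambda|z_0|\big\}.
\]
This term is continuously differentiable in $b_0$, and it vanishes when $|u|\le\lambda$. When $|u|>\lambda$, its second derivative in the direction $v$ is $z_0^2\|Qv\|^2-(\ip v{\rho^0}-2z_0\ip v{Qb_0})^2/q$. The curvature of the sphere adds $\ip{b_0}{D_0}=\lambda\E|z_0|$. So the Riemannian Hessian in this direction is at most
\begin{equation}\label{eq:hess}
N-\E\Big[\mathbf 1_{\{z_0\neq0\}}\big(\ip v{\rho^0}-2z_0\ip v{Qb_0}\big)^2\Big].
\end{equation}

We keep only the events $S\cap T=\{i\}$ and $S\cap T=\{j\}$. Each has probability at least $\theta(1-\theta k)$. Given either one, $z_0\ne0$ with probability at least $1-1/n$, by~\eqref{eq:omega}. Also $|\ip v{Qb_0}|=|\ip{Pv}{Pb_0}|\lesssim\tau^2$. On the first event,
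\[
\E\big[\ip v{\rho^0}^2\ \big|\ S\big]\ge m_2\ip v{Qa_i}^2\ge m_2\ip v{a_i}^2-\tO(\tau^2),
\]
and the same holds on the second with $j$ in place of $i$. Finally $\ip v{a_i}^2+\ip v{a_j}^2\ge1-\mu$. So the expectation in~\eqref{eq:hess} is at least $\theta(m_2-\tO(\theta k+\mu))$. By~\eqref{eq:scales} and~\eqref{eq:eta}, the quantity~\eqref{eq:hess} is at most $-\theta(\eta-o(\lambda))\le-\theta\lambda/5$.
\end{proof}

\begin{lemma}[Sampling noise reaches every direction]\label{lem:var}
Suppose that $\|c\|\ge0.9$. Let $\|V\|_F=1$, with $V_j\perp b_j$ for all $j\in L\cup\{0\}$. Then $\Var\ip\rho{Vz}\ge1/\poly$.
\end{lemma}

\begin{proof}
Let $\bar B$ consist of the columns that are on, and let $\bar Q$ project on the orthogonal complement of their span. Both $z$ and $\rho-\tau\bar Qg$ are functions of $x$ and $(I-\bar Q)g$. Conditioning on these variables gives
\[
\Var\ip\rho{Vz}\ge\tau^2\,\E\|\bar QVz\|^2 .
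\]

Choose $j$ with $\|V_j\|^2\ge1/r$. If $j\in L$, let $\mathcal E=\{j\in S,\ S\cap T=\emptyset\}$. If $j=0$, let $\mathcal E=\{S\cap T=\{i\}\}$, where $|c_i|$ is largest, so that $\lambda\ll|c_i|$. In both cases $\P(\mathcal E)\ge\theta/2$.

On $\mathcal E$, the signs of all entries of the ideal code are determined by $x$ w.o.p. So, given $x$, the code agrees w.o.p.\ with a Gaussian vector of covariance $\tau^2(\bar B^\top\bar B)^{-1}\succeq\tau^2I/2$. It follows that
\[
\E\|\bar QVz\|^2\ge\tfrac12\tau^2\,\E\big[\mathbf 1_{\mathcal E}\|\bar QV_j\|^2\big]-d^{-\omega(1)}.
\]
Since $V_j\perp b_j$, inequality~\eqref{eq:avg} gives $\E[\|(I-\bar Q)V_j\|^2\mid\mathcal E]=O(s\mu^2)\|V_j\|^2$. The variance is therefore at least $\tau^4\theta/(10r)$.
\end{proof}

\end{document}
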